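# Optimization landscape of the random unbalanced Procrustes problem: weak noise increases the mean number of stationary points

Claude

*Autonomous unpublished manuscript*

## Abstract

We count the stationary points of the loss $\frac12\|AX-B\|_F^2$ over $N\times K$ matrices $X$ with orthonormal columns. The $M\times N$ matrix $A$, $M>N$, is standard Gaussian, and $B$ is independent Gaussian noise of variance $\sigma^2$. For $K=1$ this is the Fyodorov–Tublin problem on the sphere, where noise can only remove stationary points. We show that with several columns it can also create them.

We first derive an exact formula for the mean number of stationary points whose matrix of Lagrange multipliers is positive definite. It implies that for $2\le K<N\le M-2$ the mean total number rises above its weak-noise limit $2^K\binom NK$ before falling to its strong-noise limit $2^K$. We then take $N$ large at a fixed ratio $M/N>1$, with $K\ge N^\varepsilon$. We prove that the mean number lies between $e^{K^2/6}$ and $e^{0.7K^2}$ whenever $K/(5N)\le\sigma^2\le c(K/N)^{1/3}$, where $c>0$ is a small constant. In particular, if $K$ is a sufficiently small fixed fraction of $N$, a suitable fixed noise raises the mean count from $e^{O(N)}$ to $e^{\Theta(N^2)}$.

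## 1 Introduction

This paper studies the stationary points of the loss function
$$H(X)=\tfrac12\|AX-B\|_F^2,\qquad X\in\mathbb R^{N\times K},\quad X^TX=I_K, \tag{1}$$
where $A$ is $M\times N$, $B$ is $M\times K$, and $1\le K<N<M$. The constraint set is the Stiefel manifold, which for $K=1$ is a sphere.

Problems of this kind come from factor analysis, where they are named after Procrustes. In the *oblique* version [1] the columns of $X$ need only have unit length, so the problem splits into $K$ problems on the sphere. In the *orthogonal* version (1) the columns are coupled. The balanced case $K=N$ is solved by a singular value decomposition [2]. The unbalanced case $K<N$ has a large numerical literature, see e.g. [3], and was recently shown to be NP-hard [4].

Fyodorov and Tublin [5, 6] introduced a random version of the one-column problem; see [7] for an exposition. We keep their ensemble. All entries of $A$ and $B$ are independent mean zero Gaussians, of variance $1$ and $\sigma^2$ respectively, and $\langle\cdots\rangle$ denotes expectation. Our $\sigma$ is the same as theirs, and our Lagrange multipliers are $N$ times theirs.

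For $K=1$ the number of stationary points descends a staircase from $2N$ to $2$ as the noise grows. The mean of this staircase was computed in [5, 6]. In the oblique problem the count is a product of $K$ such staircases, so it is again monotone. We ask what the orthogonality constraint does to this picture:

**i.** Does noise still simplify the landscape monotonically?

**ii.** If it does not, how many stationary points does it create on average, and at what noise strength?

Our tool is the Kac–Rice formula, which expresses the mean count through the modulus of the Hessian determinant. Its link to Random Matrix Theory goes back to [8] and was developed in [9]. The removal of stationary points by an external field, known as topology trivialization, was analyzed for a quadratic landscape on the sphere in [10] and for mixed spherical spin glasses in [11]. The closest earlier instance of the opposite effect that we know is [12], where a *nonlinear* on-site potential gives a quadratic spherical landscape exponentially many stationary points on average. In (1) the perturbation is *linear*, as in [6, 10]. We know of no earlier count for the Gaussian problem (1) with $K\ge2$.

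Extending the calculation of [6] to a matrix of Lagrange multipliers, we

i) obtain an exact finite-size formula for the mean number of stationary points at which this matrix is positive definite;

ii) prove that the mean staircase initially goes up whenever $2\le K<N\le M-2$;

iii) prove that, for large $N$ at fixed $M/N>1$ and $K\ge N^\varepsilon$, the logarithm of the mean count is of exact order $K^2$ throughout the window $K/N\lesssim\sigma^2\ll(K/N)^{1/3}$.

Section 2 states and discusses these results. Section 3 derives them, and the Appendices contain the supporting estimates.

## 2 A summary and discussion of the main results

Put $W=A^TA$, $\nu=M-N$, $n=N-K$ and $m=M-K$. A point $X$ is stationary if
$$WX-X\Lambda=A^TB \tag{2}$$
for a symmetric $K\times K$ matrix $\Lambda$ of Lagrange multipliers. Let $\mathcal N_\sigma$ be the number of stationary points, and $\mathcal N^+_\sigma$ the number of those with $\Lambda>0$. We first record an elementary ceiling and the two ends of the staircase.

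**Proposition 1.** *For each $\sigma>0$, almost surely all stationary points are nondegenerate and*
$$\mathcal N_\sigma\le 2^{K^2}N^K/K!. \tag{3}$$
*Moreover, $\langle\mathcal N_\sigma\rangle\to2^K\binom NK$ as $\sigma\to0$, and $\langle\mathcal N_\sigma\rangle\to2^K$ as $\sigma\to\infty$.*

The value $2^K$ is the known count for a generic linear function on the Stiefel manifold, see e.g. [13].

The exact formula requires some notation. The unordered eigenvalues of $W$ have the density
$$\mathcal P(x_1,\dots,x_N)=\frac{z_{M,N}}{N!}\prod_{a<b}|x_a-x_b|\prod_a w(x_a),\qquad w(x)=x^{\frac{\nu-1}2}e^{-x/2}, \tag{4}$$
where $z_{M,N}=\pi^{N^2/2}2^{-MN/2}/[\Gamma_N(N/2)\Gamma_N(M/2)]$ and $\Gamma_N$ is the multivariate Gamma function [14]. Write a sample from (4) as $(\lambda_1,\dots,\lambda_K,s_1,\dots,s_n)$, and set $s_{n+1}=\dots=s_m=0$. Take independent standard Gaussian vectors $\xi_1,\dots,\xi_m\in\mathbb R^K$ and define
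$$G(z)=\tau^2z\sum_{a=1}^m\frac{\xi_a\xi_a^T}{s_a-z},\qquad \tau^2=\frac{\sigma^2}{1+\sigma^2}. \tag{5}$$

Let $\Omega$ be an antisymmetric $K\times K$ matrix with columns $\omega_j$. Given symmetric matrices $T_1,\dots,T_K$, we denote by $\mathcal R[T_j]$ the matrix of the quadratic form $\sum_j\omega_j^TT_j\omega_j$ in the variables $\Omega_{ij}$, $i<j$. If all $T_j$ equal one real matrix $T$ with eigenvalues $t_i$, then $\mathcal R[T]$ has the eigenvalues $t_i+t_j$, $i<j$. Finally, $v_K=2^K\pi^{K^2/2}/\Gamma_K(K/2)$ is the volume of $O(K)$, and $dD=\prod_{i\le j}dD_{ij}$ for symmetric $D$.

**Theorem 1.** *For $1\le K<N<M$ and $\sigma>0$,*
$$\langle\mathcal N^+_\sigma\rangle=\binom NK\frac{v_K}{(2\pi\sigma^2)^{K^2/2}}\left\langle\int_{\Lambda+D>0}V(\Lambda,D)\,\big|\det\mathcal R[D-G(\lambda_j)]\big|\,dD\right\rangle, \tag{6}$$
*where $\Lambda=\operatorname{diag}(\lambda_j)$, the average is over $\lambda,s,\xi$, and*
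$$V(\Lambda,D)=\frac{\exp\left\{-\frac12\operatorname{Tr}D-\frac1{2\sigma^2}\operatorname{Tr}D(\Lambda+D)^{-1}D\right\}}{(1+\sigma^2)^{Km/2}\,(\det\Lambda)^{K/2}\,\det(I+\Lambda^{-1}D)^{(\nu+K+1)/2}}. \tag{7}$$

For $K=1$ the matrix $\mathcal R$ is empty and its determinant is one. The substitution $\lambda+D=\lambda e^{-\delta-t}$, with $e^{2\delta}=1+\sigma^2$, then recovers the formula of [6] for positive multipliers. For $K\ge2$ the new determinant accounts for rotations of the columns into one another, and it reverses the initial direction of the staircase.

**Theorem 2.** *Let $2\le K<N\le M-2$. There are $c,\sigma_0>0$, depending on $M,N,K$, such that*
$$\langle\mathcal N_\sigma\rangle\ge2^K\binom NK+c\,\sigma^2\log\frac1\sigma,\qquad 0<\sigma<\sigma_0. \tag{8}$$
*In particular, $\langle\mathcal N_\sigma\rangle$ is not monotone in $\sigma$.*

The logarithm has a familiar origin. The entries of $G(\lambda_j)$ have the form of level curvatures, whose variance diverges logarithmically under linear level repulsion [15]. The losses caused by weak noise are only of order $\sigma^2$, so the gain prevails.

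For many columns the effect is much larger. With $\rho_{sc}(x)=\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$, define
$$\Sigma(u)=\frac14\iint\log\left(1+\frac{4u^2}{(x+y)^2}\right)\rho_{sc}(x)\rho_{sc}(y)\,dx\,dy-\frac{u^2}2. \tag{9}$$
We check in Appendix 4.1 that for $u\ge0$
$$\Sigma(u)\ge\frac{8u}{3\pi}-u^2,\qquad\text{so that}\qquad\Sigma\Big(\frac4{3\pi}\Big)\ge\frac{16}{9\pi^2}=0.1801\ldots \tag{10}$$

**Theorem 3.** *Fix $\alpha>1$ and $\varepsilon>0$. Let $N\to\infty$ with $M/N\to\alpha$, $K\ge N^\varepsilon$, and*
$$\sigma^2N/K\to\gamma\in(0,\infty],\qquad\sigma^6N/K\to0. \tag{11}$$
*Then*
$$0<\sup_{0<u<\sqrt\gamma}\Sigma(u)\le\liminf\frac{\log\langle\mathcal N_\sigma\rangle}{K^2}\le\limsup\frac{\log\langle\mathcal N_\sigma\rangle}{K^2}\le\log2. \tag{12}$$

The conditions (11) force $K/N\to0$ and $\sigma\to0$, but at no prescribed rate. They therefore yield a uniform statement, which covers $K$ proportional to $N$.

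**Corollary.** *Fix $\alpha>1$ and $\varepsilon>0$, and let $M=\lceil\alpha N\rceil$. There is $c=c(\alpha,\varepsilon)>0$ such that*
$$e^{K^2/6}\le\langle\mathcal N_\sigma\rangle\le e^{0.7K^2}\quad\text{whenever}\quad N\ge\frac1c,\quad K\ge N^\varepsilon,\quad\frac K{5N}\le\sigma^2\le c\Big(\frac KN\Big)^{1/3}. \tag{13}$$

For a sufficiently small fixed ratio $K/N$, the window in (13) is a fixed interval of noise strengths. On it the mean count is $e^{\Theta(N^2)}$, although both limits in Proposition 1 are at most $4^N$.

Setting $K=1$ formally in (11) gives $N^{-1}\lesssim\sigma^2\ll N^{-1/3}$, which is the range of gradual trivialization found in [6]. That mechanism is still at work here. Each column contributes the suppression factor of [6], and together they produce the term $-u^2/2$ in (9). The first term of (9) comes from the pairs of columns, and it is linear in $u$ for small $u$.

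To see why, recall that inside the spectrum a resolvent matrix such as (5) is approximately Cauchy distributed. In averages of analytic functions it then acts as a *complex* constant [16, 17], and its imaginary part pushes the eigenvalues of $\mathcal R$ away from zero. We borrow this idea, but the proof needs no limit law for $G$. It shifts the multipliers into the complex plane and returns to the real axis by subharmonicity.

### 2.1 Conclusions and Perspectives

The loss (1) is the sum of a quadratic and a linear function, each of which has an explicitly solvable landscape. In the window (13) their sum has, on average, as many stationary points as the algebraic bound (3) allows, up to a constant factor in the exponent.

Three questions remain open.

- Our lower bounds concern the mean, as do the counts in [6]. We do not prove that a typical instance has $e^{cK^2}$ stationary points.
- We determine the order of the exponent, but not its constant. We also do not show that the window (13) is maximal.
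- The points counted in the proof of Theorem 3 have their multipliers inside the Wishart spectrum and are saddles. The number of local minima would require an analysis at the lower spectral edge.

## 3 Derivation of the main results

Below, $\|\cdot\|$ is the operator norm, and scalars stand for multiples of the identity where appropriate.

### 3.1 The average number of stationary points

A tangent vector at $X_0=\binom{I_K}{0}$ has the form $\binom\Omega Z$, with $\Omega$ antisymmetric and $Z$ of size $n\times K$. We take $\Omega_{ij}$, $i<j$, and the entries of $Z$ as orthonormal coordinates. This defines an $O(N)$-invariant metric of total volume $\mathrm{Vol}=2^K\pi^{NK/2}/\Gamma_K(N/2)$ [14].

Split $A=(A_1,A_2)$ after the $K$-th column, and let $Y=A_1-B$ be the residual at $X_0$. The gradient consists of the entries of $A_2^TY$ and the above-diagonal entries of $A_1^TY-Y^TA_1$. When it vanishes, $\Lambda=A_1^TY$ and the Hessian $\mathcal H$ is the quadratic form
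$$\|A_1\Omega+A_2Z\|_F^2-\operatorname{Tr}\Lambda(\Omega^T\Omega+Z^TZ). \tag{14}$$

For fixed $A$ of full rank, $H-\frac12\|B\|_F^2$ is a smooth Gaussian field with a nondegenerate gradient, so the Kac–Rice formula applies [18, Chapter 6]. Averaging over $A$ and using its rotational invariance gives
$$\langle\mathcal N_\sigma^+\rangle=\mathrm{Vol}\cdot\big\langle\delta(\nabla H(X_0))\,|\det\mathcal H|\,\mathbf 1_{\Lambda>0}\big\rangle. \tag{15}$$
Here the delta function denotes the coarea measure on the manifold $\{(A,B):\nabla H(X_0)=0\}$, which may be evaluated in any coordinates.

We condition on $Y$, which has full rank when $\Lambda>0$. The matrix $Q=Y^TY$ has the density
$$\frac{(\det Q)^{(M-K-1)/2}\,e^{-\operatorname{Tr}Q/(2+2\sigma^2)}}{(2+2\sigma^2)^{MK/2}\,\Gamma_K(M/2)}.$$
Rotate $\mathbb R^M$ so that $Y=\binom{Q^{1/2}}0$. Given $Y$, the entries of $A_1$ are independent with variance $\tau^2$, and its mean is $Y/(1+\sigma^2)$. Thus $A_1=\binom{A_0}{\tau\Xi}$ with a standard Gaussian $m\times K$ matrix $\Xi$. The two parts of the delta function act as follows.

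- The condition $A_2^TY=0$ gives $A_2=\binom0{\tilde A}$, with $\tilde A$ standard Gaussian of size $m\times n$. It contributes $(2\pi)^{-nK/2}(\det Q)^{-n/2}$.
- The symmetry of $A_0^TQ^{1/2}$ gives $A_0=Q^{-1/2}\Lambda$. It contributes
$$(2\pi\tau^2)^{-K^2/2}(\det Q)^{-K/2}\exp\Big\{-\frac1{2\tau^2}\Big\|Q^{-1/2}\Lambda-\frac{Q^{1/2}}{1+\sigma^2}\Big\|_F^2\Big\}\,d\Lambda .$$

Put $S=A_0^TA_0=\Lambda Q^{-1}\Lambda$, and note that
$$\frac{z_{M,N}}{z_{m,n}}=\frac{(2\pi)^{K^2/2}\,2^{-(M+N)K/2}}{\Gamma_K(N/2)\Gamma_K(M/2)}.$$
The product of $\mathrm{Vol}$ and the three factors above is then
$$\frac{z_{M,N}}{z_{m,n}}\,\frac{2^K(\det Q)^{(\nu-K-1)/2}}{(2\pi\sigma^2)^{K^2/2}(1+\sigma^2)^{Km/2}}\;e^{-\frac12\operatorname{Tr}S-\frac1{2\sigma^2}\operatorname{Tr}(S-2\Lambda+Q)}\,dQ\,d\Lambda. \tag{16}$$

At fixed $\Lambda$ we change variables from $Q$ to $D=S-\Lambda$. The measure $(\det Q)^{-(K+1)/2}dQ$ is invariant under inversion and congruence. Also $\det Q=(\det\Lambda)^2/\det S$ and $\operatorname{Tr}(S-2\Lambda+Q)=\operatorname{Tr}DS^{-1}D$. Since everything is invariant under simultaneous conjugation by $O(K)$, we may take $\Lambda$ diagonal and replace $d\Lambda$ by $\frac{v_K}{2^KK!}\prod_{i<j}|\lambda_i-\lambda_j|\,d\lambda$. Now (16) becomes
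$$\frac{z_{M,N}}{z_{m,n}K!}\,\frac{v_K}{(2\pi\sigma^2)^{K^2/2}}\;V(\Lambda,D)\prod_{i<j}|\lambda_i-\lambda_j|\prod_jw(\lambda_j)\,dD\,d\lambda. \tag{17}$$

It remains to compute the determinant. Let $\zeta_j$ be the columns of $Z$. Since $\Omega^T\Omega=\Omega\Omega^T$, the form (14) equals
$$\sum_j\Big(\omega_j^TD\omega_j+|\tau\Xi\omega_j+\tilde A\zeta_j|^2-\lambda_j|\zeta_j|^2\Big). \tag{18}$$
Let $s_1,\dots,s_m$ be the eigenvalues of $\tilde A\tilde A^T$, and $\xi_a^T$ the rows of $\Xi$ in its eigenbasis. Then
$$\tau^2\Xi^T\big[I-\tilde A(\tilde A^T\tilde A-\lambda)^{-1}\tilde A^T\big]\Xi=-G(\lambda),$$
and taking the Schur complement in the variables $\zeta_j$ yields
$$\det\mathcal H=\prod_{j\le K}\prod_{a\le n}(s_a-\lambda_j)\cdot\det\mathcal R[D-G(\lambda_j)]. \tag{19}$$
The eigenvalues $s_1,\dots,s_n$ have the density (4) with $(m,n)$ in place of $(M,N)$, and hence with the same $w$. The double product in (19) supplies the missing factors of the Vandermonde determinant of all $N$ variables. Together with (17) this produces $\binom NK\mathcal P(\lambda,s)$, and Theorem 1 follows. ∎

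We shall also need one integral identity. A generic $K\times K$ matrix $T$ has exactly $2^K$ factorizations $T=EO$ with $E$ symmetric and $O$ orthogonal. They correspond to the choices of signs of the eigenvalues $x_i$ of $E$. The Jacobian is $\prod_{i<j}|x_i+x_j|$, so for $\phi\ge0$
$$v_K\int\phi(E^2)\,|\det\mathcal R[E]|\,dE=2^K\int\phi(TT^T)\,dT. \tag{20}$$

### 3.2 Weak noise at a fixed size

In this section constants may depend on $M,N,K$. Substitute $D=\sigma E$ in (6), and introduce the $\sigma$-independent positive functional
$$\mathsf I[\Phi]=\binom NK\frac{v_K}{(2\pi)^{K^2/2}}\left\langle(\det\Lambda)^{-K/2}\int e^{-\frac12\operatorname{Tr}E\Lambda^{-1}E}\,\Phi\,dE\right\rangle.$$
Then $\langle\mathcal N^+_\sigma\rangle=\mathsf I[\mathcal W|P|]$. Here
$$\mathcal W=(\det\Lambda)^{K/2}e^{\frac12\operatorname{Tr}E\Lambda^{-1}E}\,V(\Lambda,\sigma E),$$
extended by zero outside $\Lambda+\sigma E>0$, and
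$$P=\det\Big(\mathcal R[E]-\hat\sigma\sum_{a,j}y_{aj}\phi_{aj}\phi_{aj}^T\Big)=\sum_{k\ge0}\hat\sigma^kP_k,\qquad\hat\sigma=\frac\sigma{1+\sigma^2},\quad y_{aj}=\frac{\lambda_j}{s_a-\lambda_j}.$$
The vector $\phi_{aj}$ represents the linear form $\Omega\mapsto\xi_a\cdot\omega_j$. By (20), $\mathsf I[|P_0|]=2^K\binom NK$.

In Appendix 4.2 we find $\sigma$-independent functions $\psi$ and $q\ge1$, with $\psi$ odd in $E$ and $|\psi|\le Cq$, such that
$$\mathcal W\ge1+\sigma\psi-C\sigma^2q,\qquad\mathsf I[q|P_k|]<\infty\ \text{ for all }k. \tag{21}$$
The coefficient $P_k$ is homogeneous in $E$ of degree $\binom K2-k$. In particular $|P_0|$ is even, so
$$\mathsf I[\psi|P|]=\mathsf I[\psi(|P|-|P_0|)]=O(\sigma).$$
By (21) it follows that $\langle\mathcal N^+_\sigma\rangle\ge\mathsf I[|P_0+\hat\sigma P_1|]-C\sigma^2$.

The reflection $E\to-E$ turns $|P_0+\hat\sigma P_1|$ into $|P_0-\hat\sigma P_1|$. The mean of these two numbers is $\max(|P_0|,\hat\sigma|P_1|)$. Therefore
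$$\langle\mathcal N_\sigma\rangle\ge2^K\binom NK+\mathsf I\big[(\hat\sigma|P_1|-|P_0|)_+\big]-C\sigma^2. \tag{22}$$

We bound the middle term by integrating near a single point. Because $K\ge2$ and $n\ge1$, we can choose this point so that:

- $s_1=\lambda_1$, and there is no other coincidence among the $N$ positive eigenvalues;
- $E$ is diagonal with distinct entries $x_i$, and $x_1+x_2$ is the only vanishing pair sum;
- the second component of $\xi_1$ is nonzero.

Near it, use $g=s_1-\lambda_1$ and the eigenvalue sum $x=x_1+x_2$ as two of the coordinates. The density of $\mathsf I$ is at least $c|g|$ by (4), and $|P_0|\le C|x|$.

Next, $P_1=-\sum_{a,j}y_{aj}\,\phi_{aj}^T\operatorname{adj}(\mathcal R[E])\,\phi_{aj}$. At the chosen point the adjugate is a nonzero multiple of the projection onto the coordinate $\Omega_{12}$, and $\phi_{11}$ has a nonzero component along it. All $y_{aj}$ other than $y_{11}=\lambda_1/g$ stay bounded nearby. Hence $|P_1|\ge c/|g|$ in a small coordinate box $|g|<g_0$, $|x|<x_0,\dots$. For $C'$ large enough we obtain
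$$\mathsf I\big[(\hat\sigma|P_1|-|P_0|)_+\big]\ge c\int_{C'\hat\sigma}^{g_0}g\int_{-x_0}^{x_0}\Big(\frac{c\hat\sigma}g-C|x|\Big)_+dx\,dg=c'\hat\sigma^2\log\frac{g_0}{C'\hat\sigma}.$$
With (22) this proves (8). Non-monotonicity then follows from Proposition 1. ∎

### 3.3 The regime of many columns

The upper bound in (12) follows from (3), since $\log N=o(K)$. The positivity of the supremum follows from (10). It remains to fix $0<u<\sqrt\gamma$ and prove that
$$\langle\mathcal N^+_\sigma\rangle\ge e^{K^2\Sigma(u)-o(K^2)}.$$
Constants may now depend on $\alpha,\varepsilon,u$, and $\asymp$ means equality up to such constants.

#### 3.3.1 Choice of the multipliers

The Marchenko–Pastur density of total mass $N$ is
$$\rho(x)=\frac{\sqrt{(x-s_-)(s_+-x)}}{2\pi x},\qquad s_\pm=(\sqrt M\pm\sqrt N)^2.$$
We use the rigidity theorem of Pillai and Yin [19, Theorem 3.3] in the following form. If $M/N\to\alpha>1$, then with probability tending to one a sample from (4) satisfies
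$$\sup_x\Big|\#\{\text{eigenvalues}\le x\}-\int_{-\infty}^x\rho\,\Big|\le N^{\varepsilon/2}. \tag{23}$$

On $(s_-,s_+)$ the function $\pi^2x\rho(x)^2=M-(x+\nu)^2/(4x)$ takes every value in $(0,N]$. Since $u^2<\gamma$, for large $N$ we can choose $\lambda_0\in(s_-,s_+)$ such that $\rho_0=\rho(\lambda_0)$ satisfies
$$\pi^2\sigma^2\lambda_0\rho_0^2=Ku^2. \tag{24}$$
Let $d$ be the distance from $\lambda_0$ to the nearer spectral edge, and put
$$\ell=\frac K{\rho_0},\qquad\beta=\sigma\sqrt{\lambda_0K},\qquad b=\frac{\lambda_0+\nu}{2\lambda_0},\qquad\mu_0=\frac\nu{2\lambda_0}-\frac12+i\pi\rho_0.$$
Thus $\ell$ is the length of an interval containing about $K$ eigenvalues. We have $\lambda_0\asymp N$ and $\rho_0=O(1)$. From (24) and (11),
$$\beta u=\pi\sigma^2\lambda_0\rho_0,\qquad d\asymp N\rho_0^2\asymp\frac K{\sigma^2},\qquad\frac d\ell\asymp\frac{\rho_0}{\sigma^2}\asymp\Big(\frac K{N\sigma^6}\Big)^{1/2}\to\infty. \tag{25}$$

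Choose integers $L\to\infty$ with $L^8\le d/\ell$ and $L^5\le N^{\varepsilon/2}$, and set
$$\eta=L\ell,\qquad r=L^3\ell,\qquad\mathcal U=\{z\in\mathbb C:|z-\lambda_0|\le3L^4\ell\}.$$
Let $\mathcal G$ be the set of $(\lambda,s)$ for which (23) holds and the $\lambda_j$ are, in some order, the eigenvalues number $L^4,2L^4,\dots,KL^4$ to the right of $\lambda_0$. By the symmetry of (4),
$$\binom NK\operatorname{Prob}(\mathcal G)\to1. \tag{26}$$
On the real part of $\mathcal U$ we have $\rho=\rho_0(1+O(L^{-4}))$. So on $\mathcal G$ all $\lambda_j$ lie in $[\lambda_0,\lambda_0+2L^4\ell]$, and $\lambda_j+t\in\mathcal U$ for $|t|\le2r$.

We restrict the integral in (6) to
$$D=-\sigma^2\lambda_0b+\beta E,\qquad\|E\|\le3. \tag{27}$$
The following estimates are proved in Appendix 4.3.

**Lemma 1.** *Uniformly in $(\lambda,s)\in\mathcal G$ and $\|E\|\le3$, the following hold.*

*(a) For $z\in\mathcal U$ with $\operatorname{Im}z\ge\ell/L$,*
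$$\mu(z):=\sum_{a\le n}\frac1{s_a-z}=\mu_0+O(\rho_0L^{-4}\log L).$$

*(b) With probability $1-o(1)$ over $\xi$, simultaneously for all $z\in\mathcal U$ with $\operatorname{Im}z\ge\eta$,*
$$\|D-G(z)-\beta(E-iu)\|=o(\beta).$$

*(c) For every real diagonal $\Lambda'$ with entries in $\mathcal U$, we have $\Lambda'+D>0$ and*
$$V(\Lambda',D)\ge\lambda_0^{-K^2/2}\exp\Big\{-\frac K2\operatorname{Tr}E^2-\frac{K^2u^2}2-o(K^2)\Big\}.$$

#### 3.3.2 Shifting the multipliers into the complex plane

Part (b) controls the determinant only away from the real axis. The next lemma, a form of the classical two-constants argument, transfers this control to real multipliers.

**Lemma 2.** *Let $0<\eta\le r/4$. There is a probability measure $\varpi$ on $[-r,r]$, depending only on $\eta$ and $r$, with the following property. Let $f(t)=e^{\kappa t}h(t)$, where $\operatorname{Im}\kappa\ge0$ and $h$ is a polynomial with only real zeros. If $\big|\log|f(t)|-F\big|\le\delta$ for all $|t|\le2r$ with $\operatorname{Im}t\ge\eta$, then*
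$$\log\int|f|\,d\varpi\ge F-2\delta-\frac{2\eta^2}r\operatorname{Im}\kappa.$$

*Proof.* Consider the harmonic measure of the half-disc $\{|t|<r,\ \operatorname{Im}t>0\}$ seen from $i\eta$. The arc has mass $\theta=\frac4\pi\arctan\frac\eta r\le\frac13$. Let $\varpi$ be the normalized restriction of this measure to the diameter.

Since the zeros of $h$ are real, $|h(x+iy)|$ is nondecreasing in $y\ge0$. Comparing $x+iy$ with $x+i\eta$ when $y<\eta$, we get $\log|f|\le F+\delta+\eta\operatorname{Im}\kappa$ on the whole arc. Subharmonicity of $\log|f|$ gives
$$F-\delta\le\log|f(i\eta)|\le(1-\theta)\int\log|f|\,d\varpi+\theta\,(F+\delta+\eta\operatorname{Im}\kappa).$$
Rearranging and applying Jensen's inequality proves the claim. ∎

Fix $(\lambda,s)\in\mathcal G$, a matrix $E$ as in (27) with eigenvalues $x_i$, and $\xi$ in the event of Lemma 1(b). All errors below are uniform in these data. Define
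$$p(t)=\prod_{j\le K}\prod_{a\le n}(s_a-\lambda_j-t),\qquad f(t)=e^{K\mu_0t}\,p(t)\det\mathcal R[D-G(\lambda_j+t)].$$
We check the hypotheses of Lemma 2 in three steps.

*The factor $p$.* We have $p'/p=-\sum_j\mu(\lambda_j+t)$. By Lemma 1(a), $\log|e^{K\mu_0t}p(t)|$ varies by at most
$$O(rK\rho_0L^{-4}\log L)=O(K^2L^{-1}\log L)$$
over the convex region $|t|\le2r$, $\operatorname{Im}t\ge\ell/L$. At $t=i\ell/L$ the exponential has modulus $e^{-\pi K^2/L}$. Hence throughout this region
$$|e^{K\mu_0t}p(t)|=|p(i\ell/L)|\,e^{o(K^2)}. \tag{28}$$

*The determinant.* For $|t|\le2r$ and $\operatorname{Im}t\ge\eta$, Lemma 1(b) gives
$$\mathcal R[D-G(\lambda_j+t)]=\beta\big(\mathcal R[E]-2iu+o(1)\big)$$
in operator norm. The inverse of $\mathcal R[E]-2iu$ has norm at most $1/(2u)$, so
$$\big|\det\mathcal R[D-G(\lambda_j+t)]\big|=\beta^{\binom K2}\prod_{i<j}|x_i+x_j-2iu|\;e^{o(K^2)}. \tag{29}$$

*Reality of the zeros.* By (18) and (19), $e^{-K\mu_0t}f(t)=\det(\mathcal H-t\Pi)$, where $\Pi$ projects onto the $Z$ variables. Suppose that $(\mathcal H-t\Pi)v=0$ with $v\ne0$ and $t$ not real. Taking the imaginary part of $v^*(\mathcal H-t\Pi)v$ gives $\Pi v=0$, and hence $\mathcal Hv=0$. Then $f$ vanishes identically, contrary to (28) and (29).

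Lemma 2 therefore applies with $\kappa=K\mu_0$, for which $(\eta^2/r)\operatorname{Im}\kappa=\pi K^2/L$. Since $|p(i\ell/L)|\ge|p(0)|$, it yields
$$\int\frac{|f(t)|}{|p(0)|}\,\varpi(dt)\ge\beta^{\binom K2}\prod_{i<j}|x_i+x_j-2iu|\;e^{-o(K^2)}. \tag{30}$$

#### 3.3.3 Assembling the lower bound

For real $x\in\mathcal U$ we have $(\log w)'(x)=\operatorname{Re}\mu_0+O(\rho_0L^{-4}+N^{-1})$. A common shift of the $\lambda_j$ leaves their differences unchanged. So for real $|t|\le r$, formula (4) gives
$$\frac{\mathcal P(\lambda+t,s)}{\mathcal P(\lambda,s)}\,\big|\det\mathcal R[D-G(\lambda_j+t)]\big|=\frac{|f(t)|}{|p(0)|}\,e^{o(K^2)}. \tag{31}$$

For each such $t$, bound (6) from below by keeping only the translated set $\{(\lambda+t,s):(\lambda,s)\in\mathcal G\}$ and the matrices (27). Average this inequality over $t$ with the deterministic measure $\varpi$. Then apply Lemma 1(c) with $\Lambda'=\Lambda+t$, followed by (31), (30) and (26). Restricting $\xi$ to the event of Lemma 1(b) costs a factor $1-o(1)$.

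Since $dD=\beta^{K(K+1)/2}dE$, the powers of $\beta$ combine to $(\sigma^2\lambda_0K)^{K^2/2}$. We arrive at
$$\langle\mathcal N^+_\sigma\rangle\ge e^{-\frac{K^2u^2}2-o(K^2)}\;v_K\Big(\frac K{2\pi}\Big)^{K^2/2}\int_{\|E\|\le3}e^{-\frac K2\operatorname{Tr}E^2}\prod_{i<j}|x_i+x_j-2iu|\,dE.$$
By the factorization $T=EO$ behind (20), this can be written as
$$\langle\mathcal N^+_\sigma\rangle\ge e^{-\frac{K^2u^2}2-o(K^2)}\,2^K\left\langle\mathbf 1_{\max|x_i|\le3}\prod_{i<j}\Big(1+\frac{4u^2}{(x_i+x_j)^2}\Big)^{1/2}\right\rangle. \tag{32}$$
The $x_i$ are now the singular values of a $K\times K$ matrix with independent centred Gaussian entries of variance $1/K$, multiplied by independent fair signs.

In probability, $\max|x_i|\to2$, and by the quarter-circle law the empirical distribution of the $x_i$ tends to $\rho_{sc}$ [20]. Truncate the nonnegative function $\log(1+4u^2/y^2)$ at a fixed height, which makes it bounded and continuous. Let $K\to\infty$ in (32), and then remove the truncation by monotone convergence. This gives $\liminf K^{-2}\log\langle\mathcal N^+_\sigma\rangle\ge\Sigma(u)$ and proves Theorem 3. ∎

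To deduce the Corollary, suppose that it fails for every $c=1/k$, $k\to\infty$. The counterexamples have $N\to\infty$ and $\sigma^6N/K\to0$. Along a subsequence, $\sigma^2N/K\to\gamma\in[\frac15,\infty]$. Since $\frac16<(\frac4{3\pi})^2<\frac15$ and $\log2<0.7$, this contradicts (10) and (12). ∎

## 4 Appendices

### 4.1 To section 2

**(i) Proof of (3).** Given $A$ of full rank, $A^TB$ has a density. By (2), the stationary points are its preimages under $(X,\Lambda)\mapsto WX-X\Lambda$, a smooth map between manifolds of dimension $NK$. By Sard's theorem they are almost surely nondegenerate. Almost surely each $\Lambda$ also has simple spectrum, because this map sends null sets to null sets.

Write $\Lambda=O\operatorname{diag}(\lambda_j)O^T$ and $U=XO$. Each stationary point gives $2^KK!$ solutions $(U,O,\lambda)$ of the square system
$$WU-U\operatorname{diag}(\lambda_j)=A^TBO,\qquad U^TU=I_K,\qquad O^TO=I_K.$$
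These solutions are nonsingular, and hence isolated over $\mathbb C$.

Put the $NK+K^2$ entries of $(U,O)$ in one group of variables, and each $\lambda_j$ in its own group. For each $j$ there are $N$ equations of degree one in $(U,O)$ and degree one in $\lambda_j$. The other $K(K+1)$ equations are quadratic in $(U,O)$. By the multihomogeneous Bézout theorem [21], the number of isolated solutions is at most the coefficient of $h_0^{NK+K^2}h_1\cdots h_K$ in
$$(2h_0)^{K(K+1)}\prod_j(h_0+h_j)^N.$$
This coefficient is $2^{K(K+1)}N^K$. Dividing by $2^KK!$ gives (3).

**(ii) The two limits.** Consider a linear function $\operatorname{Tr}X^TT$, where $T$ has distinct nonzero singular values $t_i$. Stationarity means $T=X\Lambda$, so that $\Lambda^2=T^TT$, and there are exactly $2^K$ solutions. They are nondegenerate, because the Hessian eigenvalues are of the form $\pm t_i$ or $\pm t_i\pm t_j$ with $i\neq j$.

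Write $B=\sigma B_0$. As $\sigma\to\infty$, the function $(H-\frac12\|B\|_F^2)/\sigma$ almost surely converges in $C^2$ to such a linear function. So $\mathcal N_\sigma=2^K$ for large $\sigma$.

At $\sigma=0$ the stationary set consists of $\binom NK$ copies of $O(K)$, one for each choice of $K$ eigenvectors of $W$. The Hessian is nondegenerate transversally to them, since $W$ has simple spectrum. On each copy, the perturbation $-\operatorname{Tr}X^TA^TB_0$ is almost surely a linear function of the above kind. By the implicit function theorem, each copy leaves exactly $2^K$ stationary points for small $\sigma>0$. Dominated convergence, using (3), completes the proof of Proposition 1.

**(iii) Proof of (10).** The characteristic function of $\rho_{sc}$ is $J_1(2k)/k$. Therefore
$$\Sigma'(u)+u=\iint\frac{2u\,\rho_{sc}(x)\rho_{sc}(y)}{(x+y)^2+4u^2}\,dx\,dy=\int_0^\infty e^{-2uk}\frac{J_1(2k)^2}{k^2}\,dk\ge\frac8{3\pi}-u.$$
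The last step uses $e^{-2uk}\ge1-2uk$ and the classical integrals $\int_0^\infty J_1(k)^2k^{-2}dk=\frac4{3\pi}$ and $\int_0^\infty J_1(k)^2k^{-1}dk=\frac12$. Integrating from $\Sigma(0)=0$ gives (10).

### 4.2 To section 3.2

We prove (21). Put $T=\Lambda^{-1/2}E$ and $\Theta=\Lambda^{-1/2}E\Lambda^{-1/2}$. By (7),
$$\log\mathcal W=-\frac{Km}2\log(1+\sigma^2)-\frac{\nu+K+1}2\operatorname{Tr}\log(I+\sigma\Theta)-\frac\sigma2\operatorname{Tr}E-\frac12\operatorname{Tr}T^T\big[(I+\sigma\Theta)^{-1}-I\big]T.$$
Take
$$\psi=\tfrac12\operatorname{Tr}\big[T^T\Theta T-(\nu+K+1)\Theta-E\big],\qquad q=(1+\|\Lambda\|+\|\Lambda^{-1}\|)(1+\|T\|_F^2)^3.$$
Then $\psi$ is odd in $E$, $\psi^2\le Cq$ and $\|\Theta\|^2\le q$.

If $\sigma\|\Theta\|\le\frac12$, Taylor's formula gives $\log\mathcal W\ge\sigma\psi-C\sigma^2q$, and we use $e^x\ge1+x$. Otherwise
$$1+\sigma\psi\le2+\sigma^2\psi^2\le\sigma^2(8\|\Theta\|^2+\psi^2)\le C\sigma^2q,$$
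and the first claim in (21) follows from $\mathcal W\ge0$.

For the second claim, write $E_{ii}=g_{ii}\sqrt{\lambda_i}$ and $E_{ij}=g_{ij}\sqrt{\lambda_i\lambda_j/(\lambda_i+\lambda_j)}$ for $i<j$. Then
$$\|T\|_F^2=\sum_{i\le j}g_{ij}^2,\qquad(\det\Lambda)^{-K/2}dE=\prod_{i<j}(\lambda_i+\lambda_j)^{-1/2}\,dg.$$
The singularities of the last product are absorbed by the factors $|\lambda_i-\lambda_j|$ in (4). Each $P_k$ has degree at most one in each $y_{aj}$, since $y_{aj}$ multiplies a matrix of rank one. Its poles are therefore absorbed by the factors $|s_a-\lambda_j|$ in (4); for $a>n$ we simply have $y_{aj}=-1$.

What remains is bounded by a polynomial times $1+\sum_j\lambda_j^{-1}$, integrated against Gaussian weights and the weights $w$. This integral is finite because $\nu\ge2$.

### 4.3 To section 3.3

**Proof of Lemma 1(a).** Integration by parts and (23) show that the sum of $1/(x-z)$ over all $N$ eigenvalues $x$ differs from
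$$\int\frac{\rho(x)\,dx}{x-z}=\frac\nu{2z}-\frac12+i\pi\rho(z)$$
by at most $\pi N^{\varepsilon/2}/\operatorname{Im}z\le\pi\rho_0L^{-4}$. Here $\rho(z)$ is the analytic continuation of $\rho$. Since $|z-\lambda_0|\le3dL^{-4}$ and $d/N\asymp\rho_0^2$, the displayed expression equals $\mu_0+O(\rho_0L^{-4})$.

It remains to remove the terms coming from the $\lambda_j$. Let $\ell/L\le y\le5L^4\ell$. By (23), the number of $\lambda_j$ within distance $y$ of $\operatorname{Re}z$ is at most
$$1+L^{-4}(3\rho_0y+2N^{\varepsilon/2})\le C\rho_0yL^{-4},$$
because $\rho_0y\ge K/L\ge\max(L^4,N^{\varepsilon/2})$. Summing over the $O(\log L)$ dyadic values of $y$ gives $\sum_j|\lambda_j-z|^{-1}=O(\rho_0L^{-4}\log L)$.

**Proof of Lemma 1(b).** By (5), part (a) and (25),
$$\langle G(z)\rangle_\xi=\tau^2\big(z\mu(z)-\nu\big)=\tau^2\big(-\lambda_0b+i\pi\lambda_0\rho_0+o(N\rho_0)\big)=-\sigma^2\lambda_0b+i\beta u+o(\beta).$$
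In the last step, replacing $\tau^2$ by $\sigma^2$ costs $O(N\sigma^4)$, which is $o(\beta)$ because $\sigma^2=o(\rho_0)$.

For the fluctuations put $c_a=1/(s_a-z)$. Bernstein's inequality and a $\frac14$-net of the unit sphere in $\mathbb R^K$ [22] give
$$\Big\|\sum_{a\le m}c_a(\xi_a\xi_a^T-I)\Big\|\le C\Big(\sqrt{K\textstyle\sum_a|c_a|^2}+K\max_a|c_a|\Big) \tag{33}$$
with probability at least $1-e^{-K}$. Here $\max_a|c_a|\le1/\eta$ and
$$\sum_a|c_a|^2=\frac{\operatorname{Im}\mu(z)}{\operatorname{Im}z}+\frac\nu{|z|^2}=O\Big(\frac{\rho_0}\eta+\frac1N\Big).$$
Since $K/N\asymp\sigma^2\rho_0^2$, the right side of (33) is $O(\rho_0L^{-1/2}+\rho_0\sigma)=o(\rho_0)$.

Because $K\ge N^\varepsilon$, a union bound gives (33) simultaneously on an $N^{-3}$-net of the region of $z$. With probability $1-o(1)$, the $z$-derivative of the matrix in (33) has norm at most $\eta^{-2}\sum_a(|\xi_a|^2+1)=O(N^2)$. As $\rho_0\ge N^{-1/2}$, the bound $o(\rho_0)$ extends to the whole region. Multiplying by $\tau^2|z|$ gives $\|G(z)-\langle G(z)\rangle_\xi\|=o(\beta)$, and (27) completes the proof.

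**Proof of Lemma 1(c).** By (25), $\|D\|=O(N\sigma^2)$ and $\|\Lambda'-\lambda_0\|=o(d)$, where $d=O(N)$ and $d\asymp K/\sigma^2$. In particular $\Lambda'+D>0$. In (7) we have
$$(\det\Lambda')^{K/2}=\lambda_0^{K^2/2}e^{o(K^2)},\qquad\det(I+\Lambda'^{-1}D)^{(K+1)/2}=e^{o(K^2)}.$$
The other terms of $\log V$ that depend on $\Lambda'$ are
$$-\frac\nu2\log\det(I+\Lambda'^{-1}D)\qquad\text{and}\qquad-\frac1{2\sigma^2}\operatorname{Tr}D(\Lambda'+D)^{-1}D.$$
Differentiating along the segment from $\Lambda'$ to $\lambda_0$ shows that each changes by $O(K\sigma^2\|\Lambda'-\lambda_0\|)=o(K^2)$. We may therefore set $\Lambda'=\lambda_0$.

The eigenvalues of $D$ are $\sigma^2\lambda_0y_i$, with $y_i=-b+\pi\rho_0x_i/u=O(1)$. Using $m\le M$, we get
$$\log V\ge-\frac{K^2}2\log\lambda_0+\sum_i\chi(y_i)-o(K^2),$$
where
$$\begin{aligned}\chi(y)&=-\frac M2\log(1+\sigma^2)-\frac\nu2\log(1+\sigma^2y)-\frac{\lambda_0\sigma^2}2\Big(y+\frac{y^2}{1+\sigma^2y}\Big)\\&=-\frac{\sigma^2}2\big[M-\lambda_0b^2+\lambda_0(y+b)^2\big]+\frac{\sigma^4}4\big[M+\nu y^2+2\lambda_0y^3\big]+O(N\sigma^6).\end{aligned}$$

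By (24), $M-\lambda_0b^2=Ku^2/\sigma^2$, and at $y=y_i$ the first term of the expansion is exactly $-\frac K2(u^2+x_i^2)$. The second bracket equals $M-\lambda_0b^2$ at $y=-b$, and it changes by $O(N\rho_0)$ between $-b$ and $y_i$. So the second term is
$$O(K\sigma^2+N\sigma^4\rho_0)=O(K\sigma^2+K\sigma^2/\rho_0)=o(K).$$
Finally, $N\sigma^6=o(K)$ by (11). Summing over $i$ proves (c). ∎
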